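# Multiclass Calibration for Almost Every User

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calibrating a multiclass predictor for every downstream user is statistically expensive and computationally hard to audit. Hegazy, Jordan and Dieuleveut (2025) therefore evaluate calibration on randomly drawn utilities. We determine what this average-case criterion measures, and show that it supports much stronger guarantees than sampling can reveal. For users with Gaussian payoffs, a single utility, the spherical score, controls the whole population. If a predictor over $C$ classes is calibrated for this utility and its forecasts are spread evenly across the classes, then all but an exponentially small fraction of users have small swap regret, even with up to $C/\mathrm{polylog}(C)$ actions. Both the fraction and the number of actions are optimal up to logarithms in the exponent and in $C$, respectively. One scalar isotonic regression achieves the condition at rate $n^{-1/2}$. We then drop the Gaussian model and all assumptions on the data. Every predictor can be recalibrated, from a sample whose size does not depend on $C$, so that every bounded decision problem with a given number of actions has small swap regret under almost every relabeling of the rare classes.

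## 1 INTRODUCTION

Probabilistic predictions are useful when people can act on them as stated. If a diagnostic model implies that a treatment is worth $0.3$ on average, the patients who receive this estimate should gain about that much. Let $\mathcal Y=\{e_1,\dots,e_C\}$, let $(X,Y)\sim D$, and let $f:\mathcal X\to\Delta^{C-1}$ be a predictor. The ideal condition $\mathbb E[Y\mid f(X)]=f(X)$ cannot be checked when $C$ is large. Hegazy et al. (2025) replace it with a condition on the user's own utility.

**Definition 1.1 (Utility Calibration).** For a utility $u(p,y)$, let $v_u(X)=\sum_j f(X)_j\,u(f(X),e_j)$ be its predicted value. The utility calibration error is
$$\mathrm{UC}(f,u)=\sup_{I}\big|\mathbb E\big[(u(f(X),Y)-v_u(X))\,\mathbb 1\{v_u(X)\in I\}\big]\big|,$$
where $I$ ranges over intervals.

For one bounded utility, this error can be estimated at rate $n^{-1/2}$ whatever the value of $C$. Two difficulties remain. First, a predictor has many users, and no efficient method is known for finding the worst-served one, even among the linear utilities $u_a(p,y)=\langle a,y\rangle$. Hegazy et al. instead draw $M$ random utilities and plot the empirical distribution function (eCDF) of their errors, which cannot detect groups of users much rarer than $1/M$. Second, an accurate estimate of utility does not imply a good choice among many actions. Their framework sets that goal aside in order to scale.

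We show that both difficulties can be overcome for almost every user. The reason is that a random user sees the data distribution as though it were a large independent sample from a much simpler distribution. The size of this virtual sample can be proportional to $C$, so having many classes helps.

**Contributions and outline:** Section 2 reviews related work. Section 3 treats Gaussian populations. We show that the eCDF collapses to a step whose location is controlled by the spherical score (Theorem 3.4), and that the same score certifies small swap regret for almost every user (Theorem 3.5). We give nearly matching lower bounds, and prove that the eCDF also collapses for the linear utilities sampled by Hegazy et al. Section 4 turns to recalibration. A single isotonic regression serves almost every Gaussian user and leaves almost none noticeably worse off (Theorem 4.1). A binning procedure serves almost every relabeling of every decision problem, with no assumption on $f$ or $D$ (Theorem 4.3). All proofs are in the appendix.

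**Notation:** We write $\|\cdot\|$ for the Euclidean norm, $\varphi$ for the standard normal density, and $\mathrm{Br}(f)=\mathbb E\|Y-f(X)\|^2$ for the Brier score. Unless stated otherwise, $\mathbb E$ averages over $(X,Y)$ with the user held fixed. The letter $c$ denotes positive absolute constants whose value may change. We often write $f$ for $f(X)$.

## 2 RELATED WORK

First, **decision-theoretic calibration** seeks guarantees for all users at once. Decision calibration (Zhao et al., 2021) needs a number of samples polynomial in $C$, and auditing it is intractable under standard assumptions (Gopalan et al., 2024). Unbiasedness on best-response events implies small swap regret (Noarov et al., 2025). Online forecasters that serve all users have bounds that grow with the dimension (Roth and Shi, 2024; Rivkin et al., 2026; Fishelson and Mohri, 2026). Tang et al. (2025) obtain dimension-free bounds for smoothed responses and payoffs of bounded Hilbert norm. Our users respond exactly, and their payoffs typically have norm of order $\sqrt C$. Futami et al. (2026) extend utility calibration to label hierarchies.

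Second, **post-hoc methods** include temperature scaling (Guo et al., 2017), patching (Hébert-Johnson et al., 2018), and isotonic regression (Zadrozny and Elkan, 2002). With two classes, isotonic regression has small worst-interval error (Rossellini et al., 2025) and is optimal among monotone maps for all proper losses (Brümmer and du Preez, 2013; Hu et al., 2025). The multiclass versions of Berta et al. (2024) and Bao et al. (2026) fit maps on the whole simplex. We transfer the scalar guarantees to almost every multiclass user by fitting a function of one variable. The count of rounded forecasts in Theorem 4.3 is of the kind used by Bairaktari and Nguyen (2025).

Finally, **random projections** of a high-dimensional distribution resemble Gaussian scale mixtures (Diaconis and Freedman, 1984; Dasgupta et al., 2006) and have nearly linear regressions (Hall and Li, 1993). This is the closest precedent for our mechanism. To handle exact best responses among nearly $C$ actions, we use Brascamp–Lieb inequalities for Gaussians (Brascamp and Lieb, 1976; Chen et al., 2015) and for permutations (Carlen et al., 2006; Barthe et al., 2011). We apply them as tail bounds, in the spirit of Gavinsky et al. (2015). These inequalities and their heat-flow proofs are known. Our contribution is the reduction of calibration and regret that they make possible.

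## 3 ONE UTILITY FOR ALMOST EVERY USER

A user has $K$ actions. Action $k$ pays $\langle a_k,Y\rangle+b_k$, where $a_k$ is the $k$-th row of a payoff matrix $A\in\mathbb R^{K\times C}$ and $b\in\mathbb R^K$ is a vector of offsets.

**Definition 3.1 (Gaussian Population and Spherical Utility).** Let $\Sigma$ be positive semidefinite with $\Sigma_{jj}\le1$. In the Gaussian population with covariance $\Sigma$, the rows of $A$ are independent $N(0,\Sigma)$ vectors. Its spherical utility is
$$u^\circ(p,y)=\frac{p^\top\Sigma y}{\sqrt{p^\top\Sigma p}},\qquad 0/0:=0.$$

For $\Sigma=I$, this is the classical spherical score (Gneiting and Raftery, 2007). For a matrix of semantic similarities, it is a normalized form of the similarity utility of Hegazy et al. Define
$$s=\|\Sigma^{1/2}f\|,\qquad d=\Sigma^{1/2}f/s,\qquad U=u^\circ(f,Y),\qquad r=\Sigma^{1/2}Y-Ud,$$
with $d=0$ when $s=0$. Then $s$ is the predicted spherical utility, $U$ is the realized one, and $r\perp d$. Each of $s$, $|U|$ and $\|r\|$ is at most $1$. Writing $A=G\Sigma^{1/2}$ for a standard Gaussian matrix $G$ gives
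$$Af=s\,Gd,\qquad A(Y-f)=(U-s)\,Gd+Gr.\tag{3.1}$$

For a fixed example, $Gr$ is centered and independent of the prediction $Af$. Averaged over users, the only systematic error therefore comes from $U-s$. Such an average could hide large errors of opposite signs for different users. The next quantity limits this cancellation.

**Definition 3.2 (Overlap).** The overlap of $f$ is $\lambda=\lambda(f)=\big\|\mathbb E[dd^\top+rr^\top]\big\|_{\mathrm{op}}$.

Always $\lambda\le1$. We assume $\lambda>0$, since otherwise all errors vanish.

**Example 3.3 (Many Balanced Classes).** Let $\Sigma=I$. From $ff^\top\preceq\mathrm{diag}(f)$ and $rr^\top\preceq2YY^\top+2dd^\top$, we get
$$\lambda\le3\max_j\mathbb E\big[f_j/\|f\|^2\big]+2\max_j\mathbb P(Y=e_j).$$
If the class frequencies and mean forecasts are $O(1/C)$, and the top-class confidence is bounded below by a constant, then $\lambda=O(1/C)$. This bound involves only unlabeled forecasts and class frequencies. It does not require $f$ to be accurate.

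**Theorem 3.4 (Collapse of the Error Distribution).** Let
$$\Psi(\theta)=\mathbb E\big[(U-s)\,\varphi(\theta/s)\,\mathbb 1\{s>0\}\big],\qquad\Lambda(f)=\sup\Psi-\inf\Psi.$$
For every $\delta\in(0,1)$, with probability at least $1-\delta$ over $a\sim N(0,\Sigma)$,
$$\big|\mathrm{UC}(f,u_a)-\Lambda(f)\big|\le c\sqrt{\lambda\log\frac{2}{\lambda\delta}}.$$
Moreover, $\Lambda(f)\le\mathrm{UC}(f,u^\circ)/\sqrt{2\pi}$, and $\Lambda(f)=0$ if and only if $\mathrm{UC}(f,u^\circ)=0$.

In words, when the overlap is small, nearly all users have nearly the same calibration error, and one known utility bounds it. If $\lambda=O(1/C)$, a deviation of fixed size affects only an $e^{-\Omega(C)}$ fraction of users.

### 3.1 Decision-Theoretic Implications

A user who trusts $f$ takes the action $k_f(X)=\arg\max_k\,(Af+b)_k$, with ties going to the lowest index. Define the decision bias and the swap regret by
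$$\mathrm{DB}(f;A,b)=\sum_k\big\|\mathbb E[A(Y-f)\,\mathbb 1\{k_f=k\}]\big\|_\infty,$$
$$\mathrm{Swap}(f;A,b)=\sum_k\max_l\mathbb E\big[(\langle a_l-a_k,Y\rangle+b_l-b_k)\,\mathbb 1\{k_f=k\}\big].$$
The chosen action has the highest predicted payoff, so $\mathrm{Swap}\le2\,\mathrm{DB}$. We write
$$\Gamma(\lambda,K,\delta)=\sqrt{\lambda\log(2K)\Big(K\log\frac{2K}{\lambda}+\log\frac2\delta\Big)}.$$

**Theorem 3.5 (One Utility Certifies Almost Every Decision Maker).** With probability at least $1-\delta$ over a $K$-action user from the Gaussian population, simultaneously for all $b\in\mathbb R^K$,
$$\mathrm{DB}(f;A,b)\le(1+\log K)\sqrt{2\log(2K)}\;\mathrm{UC}(f,u^\circ)+c\,\Gamma(\lambda,K,\delta).$$

The offsets may be chosen adversarially after $A$ is drawn. By Lemma 3.3 of Hegazy et al. (2025), the first term can be estimated to accuracy $\varepsilon$, with constant confidence, from $\tilde O(\log^3(2K)/\varepsilon^2)$ labeled examples. This can be far fewer than the number of actions. When $\lambda=O(1/C)$, the second term is $O(\varepsilon)$ for $K\le\varepsilon^2C/\log^2C$ and $\delta=\exp(-\varepsilon^2C/\log C)$.

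The dependence on the overlap is optimal up to logarithms.

**Proposition 3.6 (Sharpness).** Let $C$ be even and $\Sigma=I$. There are $D$ and $f$ with $\mathrm{UC}(f,u^\circ)=0$ and $\lambda=2/C$ such that:

1. $\mathbb P_a\{\mathrm{UC}(f,u_a)\ge\varepsilon\}\ge\mathbb P\{|N(0,1)|\ge\varepsilon\sqrt{2/\lambda}\}$ for all $\varepsilon>0$.
2. $\mathbb E_A\,\mathrm{DB}(f;A,0)\ge c\sqrt{\lambda K\log(2K)}$ for $K\le1/\lambda$.
3. $\mathbb E_A\,\mathrm{Swap}(f;A,0)\ge c\sqrt{\log K}$ for $K\ge1/\lambda$.
4. Some $a\in[-1,1]^C$ has $\mathrm{UC}(f,u_a)=1$.

### 3.2 The eCDF of Uniformly Sampled Utilities

Hegazy et al. draw $a$ uniformly from the boundary of $[-1,1]^C$. The resulting eCDF also collapses. Define
$$\Lambda_\square(f)=\sup_I\Big|\mathbb E_{a\sim\mathrm{Unif}[-1,1]^C}\,\mathbb E\big[\langle a,Y-f\rangle\,\mathbb 1\{\langle a,f\rangle\in I\}\big]\Big|.$$

**Proposition 3.7.** Let $\lambda$ be the overlap for $\Sigma=I$. With probability at least $1-\delta$ over $a$ uniform on the boundary of the cube,
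$$\big|\mathrm{UC}(f,u_a)-\Lambda_\square(f)\big|\le c\Big(\lambda\log\frac2{\lambda\delta}\Big)^{1/4}.$$

By symmetry of the cube, $\Lambda_\square(f)$ depends only on the joint law of the sorted forecast and the rank of the true class. As the overlap vanishes, the eCDF therefore loses the information about which classes are confused with which. The predictor of Proposition 3.6 has $\Lambda_\square(f)=0$, although one of its users has error $1$.

## 4 SCALABLE RECALIBRATION

### 4.1 A Single Isotonic Regression

Consider users with independent standard normal payoffs. Subtracting the mean from each row of $A$ only shifts offsets and intervals, and our bounds are uniform over both. We may therefore take $\Sigma=I-\mathbf 1\mathbf 1^\top/C$ throughout this subsection. With $\pi=\mathbf 1/C$, we then have $f=\pi+s\,d$.

Given $n$ labeled examples, compute the isotonic regression $\hat h$ of $U_i$ on $s_i$, and extend it to a nondecreasing step function with the same values. Let $h(t)=\max\{\hat h(t),0\}$ for $t>0$, let $h(0)=0$, and return
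$$g(X)=\pi+h(s)\,d.$$
This takes $O(nC+n\log n)$ time. The ranking of the classes is preserved wherever $h(s)>0$. Let $W(f;A,b)=\mathbb E[\langle a_{k_f},Y\rangle+b_{k_f}]$ be the payoff obtained by trusting $f$.

**Theorem 4.1 (Isotonic Recalibration).** Let $\varepsilon_n=\sqrt{\log(2/\delta)/n}$. With probability at least $1-\delta$ over the sample,
$$\mathrm{UC}(g,u^\circ)\le c\,\varepsilon_n,\qquad\lambda(g)\le2\lambda(f),\qquad\mathrm{Br}(g)\le\mathrm{Br}(f)+c\,\varepsilon_n.$$
On the same event, for every $K$ and $\delta'\in(0,1)$, all but a $\delta'$ fraction of $K$-action users satisfy, for every $b$,
$$\max\big\{\mathrm{Swap}(g;A,b),\ W(f;A,b)-W(g;A,b)\big\}\le c\,\varepsilon_n\log^{3/2}(2K)+c\,\Gamma(\lambda(f),K,\delta').$$

The entries of $g$ sum to one, and they are nonnegative wherever $h(s)\le s$. Correcting underconfidence can produce negative entries. This does not affect the guarantees on predicted utilities. If a probability vector is required, one can instead patch against the single utility $u^\circ$.

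**Proposition 4.2 (Staying in the Simplex).** Suppose that $\mathbb Ef_j\le\rho$ and $\mathbb P(Y=e_j)\le\rho$ for all $j$, and let $\varepsilon,\delta\in(0,1/2)$. From $O(\varepsilon^{-4}\log\frac1{\varepsilon\delta})$ examples, a polynomial-time algorithm returns $g:\mathcal X\to\Delta^{C-1}$ such that, with probability at least $1-\delta$,
$$\mathrm{UC}(g,u^\circ)\le\varepsilon,\qquad\lambda(g)\le26\rho/\varepsilon,\qquad\mathrm{Br}(g)\le\mathrm{Br}(f)+\varepsilon.$$

### 4.2 Arbitrary Payoffs and Arbitrary Data

We now remove both the Gaussian model and the need for small overlap. The procedure treats frequent classes individually and identifies rare classes only by their rank in the forecast. For a permutation $\sigma$ of the classes, let $A^\sigma$ be the matrix whose $j$-th column is column $\sigma(j)$ of $A$.

**Theorem 4.3 (Almost Every Relabeling of Every Decision Problem).** Let $\varepsilon,\delta\in(0,1/2)$ and let $m\ge1$ be an integer. There is an algorithm that takes any predictor $f$ and
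$$n=(m/\varepsilon)^{O(1/\varepsilon)}\log(1/\delta)$$
examples from any distribution, and runs in time polynomial in $n$ and $C$. It returns a predictor $g:\mathcal X\to\Delta^{C-1}$ and a set $H$ of $O((m/\varepsilon)^4)$ classes. With probability at least $1-\delta$ over the sample:

1. $\mathrm{Br}(g)\le\mathrm{Br}(f)+\varepsilon$.
2. For every $K\le m$ and every $A\in[-1,1]^{K\times C}$, all but an $e^{-m}$ fraction of the permutations $\sigma$ that fix $H$ pointwise satisfy $\sup_b\mathrm{DB}(g;A^\sigma,b)\le\varepsilon$.

The algorithm sees no utilities. Its output nevertheless serves a $1-e^{-m}$ fraction of every population of such users whose law is invariant under relabeling the classes outside $H$. The payoffs on $H$ may be arbitrary. Applying the theorem to the matrix with rows $a$ and $0$ gives $\mathrm{UC}(g,u_a)\le2\varepsilon$ for the same fraction, which covers the linear utilities sampled by Hegazy et al.

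A dimension-free guarantee must allow some exceptional users. Already for constant $X$ and $K=1$, serving every $A$ means learning the law of $Y$ in total variation, which takes $\Omega(C)$ examples.

## 5 DISCUSSION

For almost every user, scalable calibration can deliver good decisions as well as accurate utility estimates. For Gaussian populations with small overlap, the problem is one-dimensional. For populations that treat rare classes symmetrically, its sample complexity is independent of $C$.

These results do not certify a particular user whose payoffs are aligned with the predictor's confusions, as Proposition 3.6 shows. Such a user should be audited directly. The collapse is also asymptotic. With a thousand classes, $\sqrt\lambda$ is at least a few percent, so the spread of an eCDF can still be informative. We do not know whether Theorem 4.3 holds with a sample size polynomial in $1/\varepsilon$.

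---

# Supplementary Materials

**Organization of the Appendix.** Appendix A makes precise the sense in which a random user's view of the data behaves like an independent sample, and derives a uniform deviation bound. Appendix B proves the statements of the main text in order.

## A Effective Sample Size

For a measure $P$ and a function $F$, write $PF=\int F\,dP$. We abbreviate $\omega=(X,Y)$.

**Definition A.1.** Let $N\ge1$ be real. A random probability measure $\hat P$ is an *$N$-sample* of $P$ if its mean is $P$ and, for every $F\in L^1(P)$,
$$\mathbb E_{\hat P}\exp(N\hat PF)\le(Pe^F)^N.\tag{A.1}$$

The empirical measure of $N$ independent draws satisfies (A.1) with equality.

### A.1 Gaussian Users

**Lemma A.2.** Let $\zeta,\zeta'$ be standard Gaussian vectors in $\mathbb R^K$, with $\omega,G,\zeta,\zeta'$ independent. Put
$$Z=Gd+\sqrt{1-\|d\|^2}\,\zeta,\qquad Z'=Gr+\sqrt{1-\|r\|^2}\,\zeta'.$$
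The conditional law $\hat P$ of $(\omega,Z,Z')$ given $G$ is a $(1/\lambda)$-sample of $P=D\otimes N(0,I_{2K})$.

*Proof.* Since $d\perp r$, the mean of $\hat P$ is $P$. Let $M_\omega G=(Gd,Gr)$. This linear map satisfies $M_\omega M_\omega^\top\preceq I$ and $\mathbb E_\omega\|M_\omega G\|^2\le\lambda\|G\|_F^2$. With $Q_\omega=(I-M_\omega M_\omega^\top)^{1/2}$ and $\xi=(\zeta,\zeta')$, we have $(Z,Z')=M_\omega G+Q_\omega\xi$.

First suppose that $F(\omega,\cdot)$ is smooth and that it and its derivatives are bounded uniformly in $\omega$. For $t\in[0,1]$, define
$$\ell_\omega(t,z)=\log\mathbb E_\xi\, e^{F(\omega,\,z+\sqrt{1-t}\,\xi)},\qquad\Phi(t,G)=\frac1\lambda\,\mathbb E_{\omega,\xi}\,\ell_\omega\big(t,M_\omega G+\sqrt t\,Q_\omega\xi\big).$$
The heat equation gives $\partial_t\ell+\frac12\Delta\ell=-\frac12\|\nabla\ell\|^2$, where $\Delta$ is the Laplacian. Because $M_\omega M_\omega^\top+Q_\omega^2=I$, it follows that
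$$\partial_t\Phi+\tfrac12\Delta\Phi=-\frac1{2\lambda}\,\mathbb E_{\omega,\xi}\|\nabla\ell\|^2.$$
Also $\nabla\Phi=\lambda^{-1}\mathbb E_{\omega,\xi}[M_\omega^\top\nabla\ell]$. Pairing this with a unit vector and applying Cauchy–Schwarz gives $\|\nabla\Phi\|^2\le\lambda^{-1}\mathbb E_{\omega,\xi}\|\nabla\ell\|^2$.

Hence $(\partial_t+\frac12\Delta)e^\Phi\le0$, so $\mathbb E_Ge^{\Phi(t,\sqrt tG)}$ is nonincreasing in $t$. Comparing $t=1$ with $t=0$ and using Jensen's inequality,
$$\mathbb E_G\,e^{\hat PF/\lambda}\le\exp\big(\lambda^{-1}\mathbb E_\omega\ell_\omega(0,0)\big)\le(Pe^F)^{1/\lambda}.$$

A bounded measurable $F$ is an $L^1(P)$ limit of uniformly bounded functions $F_i$ of the above kind. As $\hat P$ has mean $P$, the variables $\hat PF_i$ converge to $\hat PF$ in mean. Fatou's lemma along a subsequence gives (A.1). Truncation extends it to all of $L^1(P)$ in the same way. ∎

### A.2 Relabeled Users

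**Lemma A.3.** Let $\sigma$ be a uniform permutation of a finite set $L$, independent of $\omega$. Suppose that $O(\omega,\sigma)$ depends on $\sigma$ only through its restriction to a set $J_\omega\subseteq L$, where $\mathbb P(j\in J_\omega)\le1/(2N)$ for every $j$. Then the conditional law of $O$ given $\sigma$ is an $N$-sample of the law of $O$.

*Proof.* For each value $J$ of $J_\omega$ with positive probability, put
$$w_J=N\,\mathbb P(J_\omega=J),\qquad F_J(\sigma)=\exp\mathbb E_\omega[F(O)\mid J_\omega=J].$$
Then $e^{N\hat PF}=\prod_JF_J^{w_J}$.

Let $\mathcal Lq(\sigma)=\sum_\tau(q(\sigma\circ\tau)-q(\sigma))$, where $\tau$ ranges over transpositions. This operator preserves the space of functions of $\sigma|_J$, because summing over $j\notin J$ amounts to summing over all values outside $\sigma(J)$.

Evolve each $F_J$ by $e^{t\mathcal L}$, and let $\Phi_t=\prod_JF_{J,t}^{w_J}$. Write $x_{J,\tau}=F_{J,t}(\sigma\circ\tau)/F_{J,t}(\sigma)$. This ratio is $1$ unless $J$ contains one of the two points moved by $\tau$, and such sets have total weight at most $1$. The weighted AM–GM inequality gives
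$$\partial_t\Phi_t=\Phi_t\sum_\tau\sum_Jw_J(x_{J,\tau}-1)\ \ge\ \Phi_t\sum_\tau\Big(\prod_Jx_{J,\tau}^{w_J}-1\Big)=\mathcal L\Phi_t.$$
Thus $\mathbb E_\sigma\Phi_t$ is nondecreasing, and its limit is $\prod_J(\mathbb E_\sigma F_J)^{w_J}$. By Jensen's inequality, $\mathbb E_\sigma F_J\le\mathbb E_{\omega,\sigma}[e^{F(O)}\mid J_\omega=J]$. Concavity of the logarithm then bounds the product by $(Pe^F)^N$. ∎

### A.3 Uniformity over Best Responses

**Lemma A.4.** Let $\hat P$ be an $N$-sample of $P$. Let $V$ and $R$ be measurable maps into $\mathbb R^K$ with $P\exp(\|R\|_\infty^2/\nu^2)\le2$. For $b\in\mathbb R^K$, $\psi:[K]\to[K]$ and $\alpha\in\{\pm1\}^K$, put
$$F_{b,\psi,\alpha}=\alpha_kR_{\psi(k)},\qquad k=\arg\max(V+b).$$
With probability at least $1-\delta$,
$$\sup_{b,\psi,\alpha}\big|(\hat P-P)F_{b,\psi,\alpha}\big|\le c\,\nu\sqrt{\frac{K\log(2KN)+\log(2/\delta)}N}.$$

*Proof.* Any $F$ with $|F|\le\|R\|_\infty$ is sub-Gaussian under $P$, so $Pe^{t(F-PF)}\le e^{c\nu^2t^2}$. By (A.1) and the Chernoff bound,
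$$\mathbb P\{|(\hat P-P)F|>x\}\le2\exp\big(-Nx^2/(c\nu^2)\big).\tag{A.2}$$

Let $q=\lceil K^2N\rceil$. For each pair $k<l$, choose a set $\Theta_{kl}$ of at most $q$ quantiles of $V_k-V_l$, so that each open component of $\mathbb R\setminus\Theta_{kl}$ has $P$-probability at most $1/q$.

Classify the offsets $b$ by the signs, in $\{-,0,+\}$, of $b_l-b_k-\theta$ for all $k<l$ and $\theta\in\Theta_{kl}$. These are at most $K^2q$ affine functions on $\mathbb R^K$, so there are at most $(2K^2q+1)^K$ classes.

Fix a class and a representative $b^0$. Throughout the class, each threshold $b_l-b_k$ is either constant or confined to one open component. Let $E$ be the event that, for some pair of the latter kind, $V_k-V_l$ lies in that component. Then $P(E)\le1/N$, and outside $E$ all offsets in the class select the same action. With $e=\|R\|_\infty\mathbb 1_E$, we obtain
$$\big|(\hat P-P)F_{b,\psi,\alpha}\big|\le\big|(\hat P-P)F_{b^0,\psi,\alpha}\big|+2\big|(\hat P-P)e\big|+4Pe.$$
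Cauchy–Schwarz gives $Pe\le\nu/\sqrt N$. It remains to apply (A.2) and a union bound to the at most $(2K^2q+1)^K((2K)^K+1)$ functions on the right. ∎

## B Proofs

For Gaussian users, we take $\hat P$ and $P$ from Lemma A.2 and set
$$V=sZ,\qquad R=(U-s)Z+Z'.$$
The noise $\zeta$ enters only when $s=U=0$, and $\zeta'$ is centered and independent of $V$. Hence (3.1) gives, for every Borel set $B$,
$$\hat P\big[R\,\mathbb 1\{V\in B\}\big]=\mathbb E\big[A(Y-f)\,\mathbb 1\{Af\in B\}\big].\tag{B.1}$$
Under $P$ and given $\omega$, the coordinates of $R$ are centered Gaussians of variance at most $5$. Lemma A.4 therefore applies with $\nu=c\sqrt{\log(2K)}$. These facts, and the next two proofs, use $s\le1$ but not the nonnegativity of $f$.

### B.1 Proof of Theorem 3.4

Here $V$ and $R$ are scalar. Apply Lemma A.4 to the vectors $(V,0)$ and $(R,0)$. This bounds $|(\hat P-P)[R\,\mathbb 1\{V\ge\theta\}]|$ uniformly in $\theta$ by the claimed quantity. Differences and monotone limits extend the bound, with a factor $2$, to all intervals.

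Under $P$, the variable $Z'$ is centered and independent of $(\omega,Z)$. Since $\int_x^yz\varphi(z)\,dz=\varphi(x)-\varphi(y)$,
$$P\big[R\,\mathbb 1\{\theta\le V\le\theta'\}\big]=\Psi(\theta)-\Psi(\theta').$$
Together with (B.1), this proves the first claim.

For $s>0$, the function $\varphi(\theta/s)$ is nondecreasing in $s$. In the identity
$$\varphi(\theta/s)-\varphi(\theta'/s)=\int_0^{\varphi(0)}\big(\mathbb 1\{\varphi(\theta/s)>t\}-\mathbb 1\{\varphi(\theta'/s)>t\}\big)\,dt,$$
each integrand is thus, up to sign, the indicator of an interval of values of $s$. Multiplying by $U-s$ and averaging gives $\Lambda(f)\le\varphi(0)\,\mathrm{UC}(f,u^\circ)$.

Finally, suppose $\Lambda(f)=0$. As $\Psi$ vanishes at infinity, $\Psi\equiv0$. Now $\sqrt{2\pi}\,\Psi(\theta)$ is the Laplace transform, at $\theta^2$, of the finite signed measure
$$B\mapsto\mathbb E\big[(U-s)\,\mathbb 1\{s>0,\ 1/(2s^2)\in B\}\big].$$
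This measure is therefore zero. Since $U-s=0$ on $\{s=0\}$, we conclude that $\mathrm{UC}(f,u^\circ)=0$. ∎

### B.2 Proof of Theorem 3.5

By (B.1), $\mathrm{DB}(f;A,b)=\max_{\psi,\alpha}\hat PF_{b,\psi,\alpha}$. Lemma A.4 replaces $\hat P$ by $P$ at a cost of $c\,\Gamma(\lambda,K,\delta)$. The term $Z'$ averages out under $P$. With $k(t,Z)=\arg\max(tZ+b)$, this leaves
$$PF_{b,\psi,\alpha}=\mathbb E_Z\sum_k\alpha_kZ_{\psi(k)}\,\mathbb E\big[(U-s)\,\mathbb 1\{s>0,\ k(s,Z)=k\}\big].$$
For fixed $Z$, the set $\{t>0:k(t,Z)=k\}$ is an interval. Each term of the sum is thus at most $\|Z\|_\infty\mathrm{UC}(f,u^\circ)$ in absolute value, and vanishes if its interval is empty.

List the actions in nonincreasing order of $b_k$. An action that is selected at some $t>0$ must, almost surely, have a larger $Z_k$ than all its predecessors. The number of nonempty intervals is therefore at most the number of records in an i.i.d. sequence of length $K$.

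This number has mean $\sum_{i\le K}1/i\le1+\log K$. It depends only on the ranks of the $Z_k$, so it is independent of $\|Z\|_\infty$. The bound $\mathbb E_Z\|Z\|_\infty\le\sqrt{2\log(2K)}$ completes the proof. ∎

### B.3 Proof of Proposition 3.6

Let $N=C/2$, let $X$ be uniform on $[N]$, and set
$$f(X)=\tfrac12(e_{2X-1}+e_{2X}),\qquad Y=e_{2X-1}.$$
Then $U=s=1/\sqrt2$. The matrix in Definition 3.2 has eigenvalues $1/N$ and $1/(2N)$, so $\lambda=1/N$. The vectors $V_i=Af(i)$ and $R_i=A(e_{2i-1}-f(i))$ are all independent $N(0,I_K/2)$.

For item 1, the interval $\mathbb R$ gives $\mathrm{UC}(f,u_a)\ge|N^{-1}\sum_iR_i|$, and this average has law $N(0,\lambda/2)$.

For item 2, let $N_k$ be the number of inputs at which action $k$ is chosen. It is binomial with mean $N/K\ge1$. Hölder's inequality gives
$$\mathbb E_A\sqrt{N_k}\ge\frac{(\mathbb E_AN_k)^{3/2}}{(\mathbb E_AN_k^2)^{1/2}}\ge\sqrt{\frac N{2K}}.$$
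Given the $V_i$, the $k$-th term of $\mathrm{DB}$ has mean at least $cN^{-1}\sqrt{N_k\log(2K)}$. Summing over $k$ proves the item.

For item 3, condition on $(V_i,R_i)$. With probability $(1-1/K)^{N-1}\ge1/e$, no other input receives the same action as $i$. That action can then be swapped for the one maximizing $V_i+R_i$. The expected gain at $i$ is $(1-1/\sqrt2)\,\mathbb E_Z\max_kZ_k\ge c\sqrt{\log K}$. All remaining terms of the swap regret are nonnegative.

For item 4, take $a=(1,-1,1,-1,\dots)$. The predicted utility is always $0$ and the realized utility is always $1$. ∎

### B.4 Proof of Proposition 3.7

Put $\kappa=(\lambda\log\frac2{\lambda\delta})^{1/4}$. We may assume $\kappa\le1$. First let $a$ be uniform in the cube, and write $v=\langle a,f\rangle=s\langle a,d\rangle$. For fixed $X$, the variable $\langle a,d\rangle$ is log-concave with variance $1/3$, so its density is bounded by an absolute constant.

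Choose $-\infty=\theta_0<\dots<\theta_q=\infty$, with $q=\lceil1/\kappa\rceil$, so as to split the law of $v$ over both $a$ and $X$ into equal parts. Define the ramps
$$\chi^-_\theta=\min\Big\{1,\frac{(v-\theta)_+}{\kappa s}\Big\},\qquad\chi^+_\theta=\min\Big\{1,\frac{(v-\theta+\kappa s)_+}{\kappa s}\Big\},$$
and the functions
$$F_i(a)=\mathbb E\big[\langle a,Y-f\rangle\chi^-_{\theta_i}\big],\qquad B_i(a)=\mathbb E\big[\chi^+_{\theta_{i-1}}-\chi^-_{\theta_i}\big].$$
For $\theta\in[\theta_{i-1},\theta_i]$, the quantity $\mathbb E[\langle a,Y-f\rangle\mathbb 1\{v\ge\theta\}]$ lies within $2B_i(a)$ of $F_i(a)$. The density bound gives $\mathbb E_aB_i\le c\kappa$.

The vectors $Y$, $f$ and $d$ are nonnegative, and $f\le d$ entrywise. Hence $F_i$ and $B_i$ are Lipschitz with constant
$$\|\mathbb EY\|+3\|\mathbb Ed\|/\kappa\le c\sqrt\lambda/\kappa.$$
Here we used $\|\mathbb Ed\|^2\le\lambda$ and $\|\mathbb EY\|^2\le2\lambda$.

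The uniform law on the cube is a $1$-Lipschitz image of the standard Gaussian law. By Gaussian concentration, with probability at least $1-\delta/2$, all $2q$ functions are within $c\sqrt{\lambda\log(8q/\delta)}/\kappa\le c\kappa$ of their means. Passing from half-lines to intervals gives $|\mathrm{UC}(f,u_a)-\Lambda_\square(f)|\le c\kappa$.

Finally, $a/\|a\|_\infty$ is uniform on the boundary. By homogeneity, this rescaling changes the error by at most $2(1-\|a\|_\infty)$. With probability at least $1-\delta/2$, that is at most $2\log(2/\delta)/C$. Since $\lambda\ge1/C$, this is at most $2\kappa$. ∎

### B.5 Proof of Theorem 4.1

By uniform convergence over intervals, with probability at least $1-\delta$, the empirical means of $U\mathbb 1\{s\in J\}$ and $\mathbb 1\{s\in J\}$ are within $c\varepsilon_n$ of their expectations for all intervals $J$. Since $h$ is nondecreasing with values in $[0,1]$, the function $h\mathbb 1_J$ is a mixture of interval indicators. The same accuracy therefore holds for $(U-h(s))\mathbb 1\{s\in J\}$.

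The residuals of isotonic regression sum to zero on each level set of $\hat h$, and have a nonpositive sum on each upper interval. We have $h\ge\hat h$ on the sample. This includes $s=0$, where $U=0$ forces $\hat h(0)\le0$. It follows that
$$\big|\mathbb E[(U-h(s))\,\mathbb 1\{h(s)\in I\}]\big|\le c\varepsilon_n\quad\text{for all intervals }I\subseteq(0,1],\tag{B.2}$$
$$\mathbb E[(U-h(s))\,w(s)]\le c\varepsilon_n\quad\text{for all nondecreasing }w:[0,1]\to[0,1].\tag{B.3}$$

*Calibration and overlap.* Where $h(s)>0$, the predictor $g$ has the same $d$, $U$ and $r$ as $f$, and its predicted spherical utility is $h(s)$. Elsewhere, its predicted and realized spherical utilities are both zero. So (B.2) bounds $\mathrm{UC}(g,u^\circ)$. Where $h(s)=0$, the pair $(d,r)$ becomes $(0,Ud+r)$, and $(Ud+r)(Ud+r)^\top\preceq2(dd^\top+rr^\top)$. Hence $\lambda(g)\le2\lambda(f)$.

*Brier score.* By orthogonality of $d$ and $r$,
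$$\mathrm{Br}(f)-\mathrm{Br}(g)=\mathbb E(h(s)-s)^2+2\,\mathbb E[(U-h(s))(h(s)-s)].$$
This is at least $-c\varepsilon_n$, by (B.2) integrated over the intervals $(t,1]$ and by (B.3) with $w(s)=s$.

*Users.* Theorem 3.5 applied to $g$ bounds $\mathrm{DB}(g;A,b)$, and hence the swap regret. Since $k_g$ is optimal under $g$,
$$W(f;A,b)-W(g;A,b)\le\mathrm{DB}(g;A,b)+\mathbb E\langle a_{k_f},Y-g\rangle.$$
Apply Lemma A.4 with the measures associated with $f$, with $V=sZ$ and $R=(U-h(s))Z+Z'$. Uniformly in $b$, the last term is within $c\,\Gamma(\lambda(f),K,\delta')$ of $\mathbb E[(U-h(s))w_b(s)]$, where $w_b(t)=\mathbb E_Z[Z_{k(t,Z)}]$.

Now $Z_{k(t,Z)}$ is a subgradient of the convex function $t\mapsto\max_k(tZ_k+b_k)$. Thus $w_b$ is nondecreasing, with $w_b(0)=0$ and $w_b\le\sqrt{2\log K}$. Inequality (B.3) bounds the remaining term by $c\varepsilon_n\sqrt{\log K}$. Giving failure probability $\delta'/2$ to each of the two events over $A$ completes the proof. ∎

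### B.6 Proof of Proposition 4.2

For nonnegative vectors $p,q$ of total mass at most $1$,
$$\big|\|Y-p\|^2-\|Y-q\|^2\big|\le4\|p-q\|_\infty.\tag{B.4}$$
Let $\eta=\varepsilon/4$ and $S(X)=\{j:f_j>\eta\}$. Initialize $g=(f-\eta)_++\gamma\mathbf 1$, where $\gamma\in[0,\eta]$ restores total mass $1$. By (B.4), this increases the Brier score by at most $\varepsilon$.

In each round, let $s,d,U$ refer to the current $g$. Use fresh examples to estimate $\mathbb E[(U-s)\mathbb 1\{s\in I\}]$ to accuracy $\varepsilon/4$, uniformly over intervals. If no estimate exceeds $3\varepsilon/4$ in absolute value, stop; then $\mathrm{UC}(g,u^\circ)\le\varepsilon$. Otherwise, take an offending interval $I$ with sign $\alpha$, and replace $g$ by the Euclidean projection onto the simplex of
$$g+\alpha\tfrac\varepsilon2\,d\,\mathbb 1\{s\in I\}.$$
Since $\langle d,Y-g\rangle=U-s$ and $\|d\|\le1$, the Brier score falls by at least $\varepsilon^2/4$. There are at most $8/\varepsilon^2$ updates, and each round uses $O(\varepsilon^{-2}\log\frac1{\varepsilon\delta})$ examples.

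It remains to bound the overlap. If $1/\eta>C/2$, the claim is trivial because $\rho\ge1/C$. Otherwise $|S|\le C/2$. All coordinates outside $S$ stay equal throughout the algorithm, so $d=\Sigma z$ for some $z$ supported on $S$. Then $\|d\|^2\ge\|z\|^2/2$. For any unit vector $w\perp\mathbf 1$,
$$\mathbb E\langle w,d\rangle^2=\mathbb E\langle w,z\rangle^2\le2\sum_jw_j^2\,\mathbb P(j\in S)\le2\rho/\eta.$$
Also $\mathbb E\langle w,r\rangle^2\le2\rho+2\,\mathbb E\langle w,d\rangle^2$. As $d$ and $r$ are orthogonal to $\mathbf 1$, we get $\lambda(g)\le6\rho/\eta+2\rho\le26\rho/\varepsilon$. ∎

### B.7 Proof of Theorem 4.3

Let $\eta=\Theta(\varepsilon)$ be sufficiently small, with $1/\eta$ an integer, and let $\rho=(\eta/m)^4$.

*Frequent classes.* On a first sample of size $O(\rho^{-1}\log\frac1{\rho\delta})$, let $H$ be the set of classes whose empirical frequency or empirical mean forecast is at least $\rho/2$. Then $|H|\le4/\rho$. Put $L=[C]\setminus H$.

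At most $2/\rho$ classes have true frequency or mean forecast at least $\rho$. By a Chernoff bound, $H$ contains all of them with probability at least $1-\delta/2$. We condition on this event.

*Binning.* Round each entry of $f(X)$ down to a multiple of $\eta$, obtaining $\bar f(X)$. Let $S(X)=(j_1,\dots,j_t)$ list the classes of $L$ in the support of $\bar f(X)$, in nonincreasing order of $\bar f$, with ties broken by index.

The *profile* $T$ of $X$ consists of the restriction of $\bar f$ to $H$ and the sequence $(\bar f_{j_1},\dots,\bar f_{j_t})$. The *code* of the label is its name if it lies in $H$, its position $i$ if it equals $j_i$, and the symbol $*$ otherwise. There are at most $(2|H|+2)^{1/\eta}$ profiles, each with at most $|H|+1/\eta+1$ codes.

Let $w_T$ be the conditional law of the code given $T$. Let $\hat w_T$ be its empirical counterpart on a second sample, or any law on the possible codes if $T$ is unseen. With $(m/\varepsilon)^{O(1/\varepsilon)}\log(1/\delta)$ examples, the joint law of profile and code is learned to $\ell_1$ error $\eta/2$ with probability at least $1-\delta/2$. On this event,
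$$\mathbb E\|\hat w_T-w_T\|_1\le\eta.\tag{B.5}$$
The predictor $g(X)$ gives mass $\hat w_T(j)$ to each $j\in H$ and mass $\hat w_T(i)$ to each $j_i$. It spreads $\hat w_T(*)$ evenly over $L\setminus S(X)$.

*Brier score.* Let $g^*$ be defined in the same way from $w_T$. Consider all vector-valued predictors whose entry at a class depends only on $T$ and the code of that class. Minimizing the conditional Brier score given $T$ shows that $g^*$ is the best of them. The vector $\bar f$ is one of them. By (B.4) and (B.5),
$$\mathrm{Br}(g)\le\mathrm{Br}(g^*)+4\eta\le\mathrm{Br}(\bar f)+4\eta\le\mathrm{Br}(f)+8\eta.$$

*Effective sample size.* Fix $A$, and let $\sigma$ be a uniform permutation of $L$. Put
$$V=A^\sigma g,\qquad R=A^\sigma(Y-g).$$
The sum of the columns indexed by $L$ does not depend on $\sigma$. Hence the average column of $A^\sigma$ over $L\setminus S$ is determined by $\sigma|_S$. So $(V,R)$ depends on $\sigma$ only through its values on $S(X)$ and on the true class.

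Each $j\in L$ belongs to this set with probability at most $\rho/\eta+\rho\le2\rho/\eta$. By Lemma A.3, the law $\hat P$ of $(V,R)$ given $\sigma$ is an $N$-sample of its mean $P$, with $N=\eta/(4\rho)$.

*Average bias.* Given $\omega$, the tuple $\sigma(S)=(\sigma(j_1),\dots,\sigma(j_t))$ is uniform among ordered $t$-tuples of distinct elements of $L$. It is therefore independent of the code given $T$. If the code is $*$, the image of the true class is uniform on the remaining elements of $L$. Consequently,
$$\mathbb E_{\omega,\sigma}[R\mid T,\sigma(S)]=\sum_{\text{codes }x}\big(w_T(x)-\hat w_T(x)\big)\,A_x.$$
Here $A_x\in[-1,1]^K$ is the column of $A^\sigma$ at the class with code $x$, or the average of the remaining columns when $x=*$. Since $V$ is a function of $(T,\sigma(S))$, inequality (B.5) gives $|PF_{b,\psi,\alpha}|\le\eta$ for all $b,\psi,\alpha$.

*Conclusion.* We have $\|R\|_\infty\le2$ and $N=m^4/(4\eta^3)$. By Lemma A.4, with probability at least $1-e^{-m}$ over $\sigma$,
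$$\sup_b\mathrm{DB}(g;A^\sigma,b)\le\eta+c\sqrt{\frac{\eta^3\log(m/\eta)}{m^3}}\le c\,\eta.$$
The two events concerning the sample do not involve $A$, so this holds for every $A$. Taking $\eta$ to be a small enough multiple of $\varepsilon$ proves both claims. ∎
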